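\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\step}[2]{\medskip\noindent\textrm{#1.} \textit{#2}\par\smallskip}
\begin{document}

\title{Stochastic Semiflows for Multivalued Delay Equations with an Arbitrary Convex Potential and Nondegenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the controlled multivalued delay equation
\[
\left\{
\begin{array}{l}
dX(t)+\partial\varphi(X(t))dt\ni b(t,X(t),Y(t),Z(t),u(t))dt+\sigma(t,X(t),Y(t))dW(t),\smallskip\\
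X(t)=\xi(t-s),\quad t\in[s-\delta,s],
\end{array}\right.
\]
where $Y$ is a moving average of $X$ and $Z(t)=X(t-\delta)$. The potential $\varphi$ is any convex l.s.c.\ function on $\R^d$ whose domain has an interior point. We assume that $b$ is Lipschitz and that $\sigma$ is of class $C_b^5$ and nondegenerate in the directions spanned by the subgradients of $\varphi$. We prove that, outside a single null set, there is exactly one pathwise solution for every initial time, every continuous initial segment and every measurable control. It depends on the segment and on the control in a locally H\"older way, with a random exponent. Thus the equation generates a continuous stochastic semiflow.

We then show that nondegeneracy cannot be dropped. For each $\beta\in(0,1)$ we give an equation in $\R^3$, with a finite convex potential of class $C^{1,\beta}$ and a smooth degenerate $\sigma=\sigma(x)$, whose solution has no version that is continuous in $\xi$.
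\end{abstract}

\textbf{AMS Classification subjects}: 60H10, 34K50, 37H10, 60L20.\smallskip

\textbf{Keywords or phrases}: Multivalued SDE with delay; Stochastic semiflow; Path-by-path uniqueness; Regularization by noise.

\section{Introduction}

The state of a system with memory is a whole segment of its trajectory. To treat a noisy system of this kind as a dynamical system, one has to solve it for all initial segments at once, with one realization of the noise. We study this problem for the stochastic delay variational inequality
\begin{equation}\label{eq}
\left\{
\begin{array}{l}
dX(t)+\partial\varphi(X(t))dt\ni b(t,X(t),Y(t),Z(t),u(t))dt\smallskip\\
\hspace{4.2cm}+\,\sigma(t,X(t),Y(t))dW(t),\quad t\in(s,T],\smallskip\\
X(t)=\xi(t-s),\quad t\in[s-\delta,s].
\end{array}\right.
\end{equation}
Here $\delta>0$, $\lambda\in\R$, $u$ is a control, $\xi\in\mathcal C:=C([-\delta,0];\overline{\Dom(\varphi)})$, and
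\[
Y(t):=\int_{-\delta}^0e^{\lambda r}X(t+r)dr,\qquad Z(t):=X(t-\delta).
\]
If $\varphi$ is the indicator function of a closed convex set, (\ref{eq}) describes normal reflection. Other potentials give dry friction or singular repulsion from a boundary.

Diomande \& Maticiuc \cite{dm} proved existence, uniqueness and mean square continuity in $\xi$ for such equations, under no regularity assumption on $\varphi$. Each of their solutions is defined up to a null set that depends on $(s,\xi,u)$. Without delay, moment estimates and Kolmogorov's criterion give a version that is continuous in the initial point. That criterion does not apply on $\mathcal C$. In fact, on $[s,s+\delta]$ the initial segment acts as an arbitrary continuous forcing, and a semiflow must accommodate a forcing chosen with full knowledge of $W$.

Our main result, Theorem \ref{main}, gives a locally H\"older semiflow for \emph{every} potential admitted in \cite{dm}, in every dimension, provided that $\sigma\in C_b^5$ is nondegenerate in the directions in which $\partial\varphi$ acts. The exceptional set depends only on $\varphi$ and $\sigma$, so the initial segment and the control may anticipate the noise. Theorem \ref{counter} shows that the noise is responsible for this: when $\sigma$ degenerates, the semiflow can fail to exist for a potential of class $C^{1,\beta}$, with $\beta<1$ as close to $1$ as we wish. Unlike \cite{dm}, we do not let $\sigma$ depend on $Z$ or on $u$. Some such restriction is needed, since $dX(t)=X(t-1)dW(t)$ already has no continuous semiflow (Mohammed \cite{mo}; see \cite{grs} for a theory of such equations on random state spaces).

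For $\varphi=0$, semiflows were constructed by Mohammed \& Scheutzow \cite{ms}, who remove the noise by means of the flow of the driftless equation. We define pathwise solutions by the same transformation. However, it destroys the monotonicity of $\partial\varphi$, which is the only regularity that this operator has. For additive noise there is no such difficulty, because the Skorokhod problem of C\'epa \cite{ce} is deterministic.

For multiplicative noise, the closest results concern reflected rough differential equations. Aida \cite{ai} proved existence in general domains. Deya, Gubinelli, Hofmanov\'a \& Tindel \cite{dght} proved uniqueness on the half-line. Gassiat \cite{ga} showed that uniqueness can fail in a half-plane, found an Osgood condition that is sharp for his example, and suggested in \cite[Remark 2.7]{ga} that nondegenerate noise might restore uniqueness. Theorem \ref{main} confirms this for Brownian motion in all convex domains, with solutions defined through the flow. Path-by-path uniqueness under nondegenerate noise goes back to Davie \cite{da}, who treats one fixed bounded drift. Here the drift is unbounded and multivalued, and all bounded forcings are treated simultaneously.

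The proof compares two solutions at distance $\epsilon$. We cut time into dyadic intervals on which their constraining terms differ by $O(\epsilon)$ in total variation, stopping at intervals of length about $\epsilon^2$. The main estimate says that the oscillations of $W$ over these intervals add up to $O(\log(1/\epsilon))$, whatever the shape of $\varphi$. This is just enough for an Osgood argument. Two earlier ideas are adapted on the way: the bounds of Bass \& Burdzy \cite{bb} for local times on a family of curves, and the counting argument for greedy lattice animals \cite{cggk}.

Section 2 contains the assumptions, the a priori estimates, the existence of pathwise solutions and the proof of the main theorem. Section 3 deals with the degenerate example.

\section{The semiflow of a stochastic variational inequality with delay}

\subsection{Notations and assumptions}

Let $W$ be a $d'$-dimensional Brownian motion on a complete probability space, with its augmented filtration. By a change of time scale we take $T=1$ in this section. For an interval $I$, we write $|I|$ for its length and $|K|_I$ for the variation of $K$ on $I$. The supremum norm on $\mathcal C$ is $\|\cdot\|$. A control is any measurable function $u$ from $[0,1]$ to a fixed compact metric space $\mathrm U$.

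\begin{itemize}
\item[$\mathrm{(H_1)}$] $\varphi:\R^d\to[0,+\infty]$ is convex and l.s.c., $0\in\Int(\Dom(\varphi))$ and $\varphi(0)=0$.
\item[$\mathrm{(H_2)}$] $b:[0,1]\times\R^{3d}\times\mathrm U\to\R^d$ is continuous, and Lipschitz in $(x,y,z)$ uniformly in $(t,u)$.
\item[$\mathrm{(H_3)}$] $\sigma:\R^{1+2d}\to\R^{d\times d'}$ is bounded, with bounded continuous derivatives up to order five.
\item[$\mathrm{(H_4)}$] If $E$ is the linear span of all subgradients of $\varphi$, then $\sigma^*(t,x,y)p\ne0$ for all $(t,x,y)$ and all $p\in E\setminus\{0\}$.
\end{itemize}

Any convex l.s.c.\ function whose domain has an interior point is brought to the form $\mathrm{(H_1)}$ by a translation and the subtraction of an affine function. Assumption $\mathrm{(H_4)}$ holds for every $\varphi$ if $\sigma\sigma^*$ is invertible everywhere. Since $\varphi$ is the supremum of its supporting affine functions, it is invariant under translations by $E^\perp$. We compare controls by means of
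\[
\mathrm d(u,u'):=\int_0^1\sup_{x,y,z}\frac{|b(t,x,y,z,u(t))-b(t,x,y,z,u'(t))|}{1+|x|+|y|+|z|}\,dt.
\]

For continuous $X$ and $K$, with $K$ of bounded variation, $dK\in\partial\varphi(X)dt$ means that $X$ takes values in $\overline{\Dom(\varphi)}$ and that
\[
\int_I\langle v-X,dK\rangle+\int_I\varphi(X)dt\le\int_I\varphi(v)dt
\]
for all intervals $I$ and all continuous $v$. We use the following standard facts (see \cite{ce} and \cite[Chapter 4]{pr}). Inequalities between differentials are meant as inequalities between measures.

\begin{itemize}
\item[$(i)$] For two such pairs, $\langle X-X',dK-dK'\rangle\ge0$. In particular $\langle X-z,dK-p\,dt\rangle\ge0$ for $p\in\partial\varphi(z)$.
\item[$(ii)$] There are $r_*,M_*>0$, depending only on $\varphi$, with $\langle X,dK\rangle\ge r_*d|K|-M_*dt$.
\item[$(iii)$] On a compact interval where $X\in\Int(\Dom(\varphi))$, the function $K$ is Lipschitz and $\dot K\in\partial\varphi(X)$ a.e.
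\item[$(iv)$] For every continuous $g$ with $g(s)\in\overline{\Dom(\varphi)}$, the Skorokhod problem $x+k=g$, $k(s)=0$, $dk\in\partial\varphi(x)dt$ has a unique solution. The map $g\mapsto(x,k)$ is continuous for the supremum norm.
\end{itemize}

It is convenient to work with $\X(t):=(t,X(t),Y(t))\in\R^{\bar d}$, where $\bar d=2d+1$. We regard $\varphi$ as a function of $\X$, and we identify $\sigma$, $K$ and $E$ with $(0,\sigma,0)$, $(0,K,0)$ and $\{0\}\times E\times\{0\}$. Facts $(i)$--$(iv)$ remain true. Equation (\ref{eq}) becomes $d\X+dK=B\,dt+\sigma(\X)\circ dW$, where
\[
B:=\Big(1,\ b(t,X,Y,Z,u)-\tfrac12\sum\nolimits_j(D_x\sigma_j)\sigma_j(\X),\ X-\lambda Y-e^{-\lambda\delta}Z\Big)
\]
and $\sigma_j$ are the columns of $\sigma$.

Let $\psi_t$ be the flow on $\R^{\bar d}$ of $d\psi=\sigma(\psi)\circ dW$, with $\psi_0=\mathrm{id}$, and put
\[
w(I):=\sup_{s,t\in I}|W(t)-W(s)|+|I|^{1/2}.
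\]
On an event $\Omega_0$ of probability one, every $\psi_t$ is a $C^2$ diffeomorphism, and there is $C_0=C_0(\omega)$ such that, for all $x$, all intervals $I\subset[0,1]$ and all $s,t\in I$,
\begin{equation}\label{flow}
\begin{array}{l}
|\psi_t(x)-x|+|D\psi_t(x)|+|(D\psi_t(x))^{-1}|+|D^2\psi_t(x)|\le C_0,\smallskip\\
\|\psi_t-\psi_s-\sigma(\psi_s)(W(t)-W(s))\|_{C_b^2}\le C_0|t-s|^{3/4},\smallskip\\
\|\psi_t-\psi_s\|_{C_b^2}\le C_0w(I),\qquad w(I)\le C_0\sqrt{|I|\log(e/|I|)}.
\end{array}
\end{equation}
The first two lines are the usual rough path estimates for the flow and its variational equations \cite[Chapters 10, 11 and 17]{fv}. The third follows from them and from L\'evy's modulus of continuity.

\begin{definition}\label{def}
Let $\omega\in\Omega_0$. A pathwise solution of (\ref{eq}) is a continuous pair $(X,K)$ such that $X=\xi(\cdot-s)$ on $[s-\delta,s]$, $K(s)=0$, $dK\in\partial\varphi(X)dt$, and $\zeta(t):=\psi_t^{-1}(\X(t))$ solves, for $t\ge s$, the Stieltjes equation
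\begin{equation}\label{ode}
d\zeta=(D\psi_t(\zeta))^{-1}da,\qquad da:=B\,dt-dK.
\end{equation}
\end{definition}

\begin{remark}\label{ito}
An adapted solution in the sense of It\^o, such as the one constructed in \cite{dm}, is almost surely a pathwise solution. Indeed, define $a$ from that solution and solve (\ref{ode}) with $\zeta(s)=\psi_s^{-1}(\X(s))$. By the It\^o--Wentzell formula \cite[Section 3.3]{ku}, $\psi_t(\zeta(t))$ solves $dx=\sigma(x)\circ dW+da$. So does $\X$, and for given $a$ this equation has only one solution starting from $\X(s)$.
\end{remark}

Below, $C$ and $c$ are positive constants that may depend on $\omega$, on the coefficients and on a bound for $\|\xi\|$. They never depend on $s$, on $u$ or on the particular solution. The next two propositions do not use $\mathrm{(H_4)}$.

\begin{proposition}\label{apriori}
Assume $\mathrm{(H_1)}$--$\mathrm{(H_3)}$, and let $\omega\in\Omega_0$ and $\varrho_0>0$. There is $C$ such that every pathwise solution on an interval $[s,t]\subset[0,1]$ with $\|\xi\|\le\varrho_0$ satisfies $\sup_{[s,t]}|\X|+|K|_{[s,t]}\le C$.
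\end{proposition}

\begin{proof}
If $F_t$ is $C^1$ for each $t$, with $DF$ jointly continuous, then
\begin{equation}\label{chain}
\begin{split}
F_{t_2}(\zeta(t_2))-F_{t_1}(\zeta(t_1))={}&\int_{t_1}^{t_2}DF_r(\zeta(r))d\zeta(r)+(F_{t_2}-F_{t_1})(\zeta(t_1))\\
&+\int_{t_1}^{t_2}(DF_{t_2}-DF_r)(\zeta(r))d\zeta(r).
\end{split}
\end{equation}
Let $\varrho\ge2$ bound both $\|\xi\|$ and $|\X|$ on $[s,s_1]$. Suppose that $J=[s_1,s_2]$ ends at the first time at which $|\X|=2\varrho$ or $r_*|K|_J=\varrho^2$. Then $|\zeta|_J\le C\varrho^2$, with $C$ independent of $\varrho$. Cut $J$ into $N\le C\varrho^2$ intervals $I$ with $|\zeta|_I\le1$, and apply (\ref{chain}) on each of them with $F_t=|\psi_t|^2$. The first term is $2\int_I\langle\X,B\,dt-dK\rangle$. By (\ref{flow}), the other two are at most $C\varrho\,w(I)$.

By Cauchy--Schwarz and the concavity of $x\log(e/x)$, we have $\sum w(I)\le C\sqrt{N|J|\log(eN/|J|)}$. Using $(ii)$, we obtain
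\[
\varrho^2\le|\X(s_2)|^2-|\X(s_1)|^2+2r_*|K|_J\le C\varrho^2\Big(|J|+\sqrt{|J|\log(C\varrho^2/|J|)}\Big).
\]
Hence $|J|\ge c/\log\varrho$, with $c$ independent of $\varrho$. In a time $c/\log\varrho$ the bound $\varrho$ therefore at most doubles, and $K$ has variation at most $\varrho^2/r_*$. Since $\sum_j1/\log(2^j\varrho)=\infty$, finitely many such steps cover $[0,1]$.
\end{proof}

\begin{proposition}\label{exist}
Assume $\mathrm{(H_1)}$--$\mathrm{(H_3)}$ and let $\omega\in\Omega_0$. For every $(s,\xi,u)$ there is a pathwise solution on $[s,1]$. For fixed $s$ and $\varrho_0$, the components $X$ of all solutions with $\|\xi\|\le\varrho_0$ form a relatively compact subset of $C([s,1];\R^d)$.
\end{proposition}

\begin{proof}
As in \cite{ai}, we use Schauder's theorem. Suppose that a solution is given up to time $s_1\ge s$, and let $J=[s_1,s_1+h]$ with $h\le\delta$. Put $V:=1+(|\X(s_1)|^2+2M_*)/r_*$. Let $\mathcal A$ be the closed convex set of all $a\in C(J;\R^{\bar d})$ with $a(s_1)=0$ and $|a|_J\le V$.

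For $a\in\mathcal A$, solve $d\zeta=(D\psi_t(\zeta))^{-1}da$ from $\psi_{s_1}^{-1}(\X(s_1))$. Set $\X^a:=\psi(\zeta)$, and let $B^a$ be the drift evaluated along $\X^a$. By Helly's theorem and Gronwall's lemma, $a\mapsto\X^a$ is continuous on $\mathcal A$. Formula (\ref{chain}) with $F=\psi$ shows that
\begin{equation}\label{equi}
\mathrm{osc}_I(\X^a-a)\le C(1+|a|_I)\,w(I).
\end{equation}
Thus the functions $g^a:=\X^a-a+\int_{s_1}^\cdot B^adt$ are uniformly bounded and equicontinuous. Let $(x,k)$ solve the Skorokhod problem for $g^a$, and put $\Theta(a):=\int_{s_1}^\cdot B^adt-k$. By $(iv)$, $\Theta$ is continuous and has relatively compact range.

For small $h$ we have $\int_J|B^a|dt\le1$ and $\mathrm{osc}_J\,g^a\le r_*/2$. Then $v:=\X(s_1)-k$ satisfies $|v-x|\le r_*/2$, so $(ii)$ gives $d|v|^2\le-r_*d|k|+2M_*dt$. Hence $|k|_J\le V-1$ and $\Theta(\mathcal A)\subset\mathcal A$. At a fixed point, $x=\X^a$, and the solution is extended to $J$. By Proposition \ref{apriori}, $h$ can be kept fixed until time $1$ is reached.

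Finally, (\ref{equi}) and Proposition \ref{apriori} show that the functions $\X+K$ are uniformly bounded and equicontinuous. The compactness assertion follows from $(iv)$.
\end{proof}

We can now formulate the main result.

\begin{theorem}\label{main}
Assume $\mathrm{(H_1)}$--$\mathrm{(H_4)}$. There is an event $\Omega_1$ of probability one, depending only on $\varphi$ and $\sigma$, on which the following hold.
\begin{itemize}
\item[$(a)$] For every $s\in[0,1)$, every $\xi\in\mathcal C$ and every control $u$, equation (\ref{eq}) has exactly one pathwise solution $(X^{s,\xi,u},K^{s,\xi,u})$.
\item[$(b)$] For every $\varrho_0$ there are $C$ and $\gamma\in(0,1]$, depending on $\omega$ and $\varrho_0$, such that
\[
\sup_{t\in[s,1]}|X^{s,\xi,u}(t)-X^{s,\xi',u'}(t)|\le C\big(\|\xi-\xi'\|+\mathrm d(u,u')\big)^\gamma
\]
for all $s,u,u'$ and all $\|\xi\|,\|\xi'\|\le\varrho_0$.
\item[$(c)$] For every $u$, the maps $\Phi_{s,t}\xi:=X^{s,\xi,u}(t+\cdot)|_{[-\delta,0]}$ are continuous in $(t,\xi)$ and satisfy $\Phi_{r,t}\circ\Phi_{s,r}=\Phi_{s,t}$ for all $s\le r\le t$. If $t\ge s+\delta$, then $\Phi_{s,t}$ sends bounded subsets of $\mathcal C$ to relatively compact ones.
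\end{itemize}
For fixed $s$ and $u$, the random field $X^{s,\xi,u}$ is measurable in $(\omega,\xi)$ and is a version of the It\^o solution.
\end{theorem}

\subsection{Proof of Theorem \ref{main}}

Let $\mathcal D_n$ be the family of closed dyadic subintervals of $[0,1]$ of length $2^{-n}$; we call $n$ their generation. For a large integer $L$ we put
\[
\epsilon:=2^{-L},\qquad r_n:=2^{-n/2},\qquad a_n:=\frac1{Lr_n},
\]
\[
n_0:=\min\{n:a_n\ge1\},\qquad n_1:=\max\{n:r_n\ge\epsilon\sqrt L\}.
\]
Then $n_0<n_1\le2L$, $r_{n_0}\asymp1/L$ and $r_{n_1}\asymp\epsilon\sqrt L$. Steps A and B define $\Omega_1$. The remaining steps are deterministic.

\step{A}{Oscillation of the subdifferential along Lipschitz perturbations of the flow}

For $a>0$ let $\varphi^a(x):=\inf_v\{\varphi(v)+a|x-v|\}$. This function is convex, $a$-Lipschitz and invariant under $E^\perp$. It equals $\varphi$ at every point where $\varphi$ has a subgradient of norm at most $a$.

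We claim that the following holds almost surely for each integer $R\ge C_0$. For all large $L$, all $n\in[n_0,n_1]$, all $I\in\mathcal D_n$, and every path $\zeta:I\to\bar B(0,R)$ with Lipschitz constant at most $Ra_n$,
\begin{equation}\label{A}
\int_I\mathrm{diam}\,\partial\varphi^{a_n}\big(\bar B(\psi_t(\zeta(t)),\epsilon)\big)\,dt\le C_R\,\epsilon.
\end{equation}
In this step we fix $R$ and work on the event $\{C_0\le R\}$. The constants $C_R$ are deterministic.

Write $r=r_n$, $a=a_n$, $f=\varphi^a/a$ and $O_\rho(x):=\mathrm{diam}\,\partial f(\bar B(x,\rho))\le2$. Let $f_\rho$ be the mollification of $f$ at scale $\rho$, with a fixed smooth kernel that is supported in $B(0,5)$ and positive on $\bar B(0,4)$. Then
\begin{equation}\label{conv}
O_\rho(x)\le C\rho\,\Delta f_\rho(x),
\end{equation}
with a dimensional constant. To see this, subtract an affine function so that $f\ge f(x)=0$, and let $m(\rho)$ be the mean of $f$ on the sphere of radius $\rho$ about $x$. Convexity and Jensen's inequality give
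\[
\rho\,O_\rho(x)\le2\sup_{B(x,2\rho)}f\le Cm(4\rho).
\]
The function $m$ is convex and $m(0)=0$. By the divergence theorem,
\[
m(4\rho)\le4\rho\,m'(4\rho+)\le C\rho^{2-\bar d}\Delta f(\bar B(x,4\rho))\le C\rho^2\Delta f_\rho(x),
\]
which proves (\ref{conv}).

Let $\Xi$ be the class of paths in the claim and put $x^\zeta(t):=\psi_t(\zeta(t))$. Set $\rho_j:=2^{-j}r$ for $j\in\mathbb Z$, and choose $j_1\in[0,L]$ with $\epsilon\le\rho_{j_1}<2\epsilon$. Define
\[
\ell:=\max_{0\le j\le j_1}\ \sup_{\zeta\in\Xi}\ \rho_j^{-1}\int_IO_{\rho_j}(x^\zeta)dt<\infty.
\]
For $j<0$ the corresponding supremum is at most $2r$. Since $arL=1$, the claim follows once we show that $\ell\le C_RrL$.

For $0\le j\le j_1$, fix a deterministic $(\rho_j/R)$-net $\Xi_j\subset\Xi$ for the supremum norm. The usual covering bound for Lipschitz functions allows us to take
\[
\log\#\Xi_j\le C_R(L+ar^2/\rho_j)=C_R(L+2^j/L).
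\]
For $\zeta\in\Xi_j$, the process $x^\zeta$ is an It\^o process with diffusion coefficient $\sigma(x^\zeta)$ and drift bounded by $C_Ra$. Put $g_j:=f_{2\rho_j}$ and
\[
M_j(\zeta):=\int_I\langle\nabla g_j(x^\zeta),\sigma(x^\zeta)dW\rangle.
\]
The matrix $D^2g_j$ is nonnegative and has range in $E$. By $\mathrm{(H_4)}$, therefore, $\Delta g_j\le C_R\mathrm{Tr}(\sigma^*D^2g_j\,\sigma)$ on $\bar B(0,2R)$. Moreover $|\nabla g_j|\le1$ and $\mathrm{osc}_I\,x^\zeta\le C_RrL$. It\^o's formula now gives
\[
\int_I\Delta g_j(x^\zeta)dt\le C_R(rL+|M_j(\zeta)|),\qquad\zeta\in\Xi_j.
\]
For arbitrary $\zeta\in\Xi$, let $\zeta_j$ be a nearest point of $\Xi_j$. Then $|x^\zeta-x^{\zeta_j}|\le\rho_j$, so $O_{\rho_j}(x^\zeta)\le O_{2\rho_j}(x^{\zeta_j})$. By (\ref{conv}),
\begin{equation}\label{tanaka}
\rho_j^{-1}\int_IO_{\rho_j}(x^\zeta)dt\le C_R\Big(rL+\sum_{i=0}^j|\widetilde M_i|\Big),
\end{equation}
where $\widetilde M_i:=M_i(\zeta_i)-M_{i-1}(\zeta_{i-1})$ and $M_{-1}:=0$.

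For $i\ge1$, both $\nabla g_i(x^{\zeta_i})$ and $\nabla g_{i-1}(x^{\zeta_{i-1}})$ lie in the convex hull of $\partial f(\bar B(x^\zeta,32\rho_i))$. Hence the bracket satisfies
\begin{equation}\label{bracket}
\langle\widetilde M_i\rangle\le C_R\int_I\big(O_{32\rho_i}(x^\zeta)^2+\rho_i^2\big)dt\le C_R\rho_i(\ell+r).
\end{equation}
The final bound also holds for $i=0$, because $\langle\widetilde M_0\rangle\le Cr^2$.

The terminal value of a continuous martingale starting at $0$ satisfies $\mathbb P(|M|>\alpha\langle M\rangle+h/\alpha)\le2e^{-h}$ for all $\alpha,h>0$. We apply this to the differences associated with \emph{all} pairs in $\Xi_i\times\Xi_{i-1}$, taking
\[
h_i:=C_R'(L+2^i/L),\qquad\alpha_i:=\theta\,(2^{-i/2}+1/L)/\rho_i.
\]
Here $\theta>0$ is a deterministic constant, chosen below. If $C_R'$ is large, the probability of a failure for some pair and some $i$, $n$, $I$ is at most $e^{-L}$. By Borel--Cantelli there is no failure for large $L$. Now
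\[
\sum_{i\le j_1}\alpha_i\rho_i\le6\theta,\qquad
\sum_{i\le j_1}\frac{h_i}{\alpha_i}\le\frac{C_R'r}\theta\sum_{i\le L}(L2^{-i/2}+1)\le\frac{C_RrL}\theta.
\]
Inserting these bounds and (\ref{bracket}) in (\ref{tanaka}), we get $\ell\le C_R(rL+\theta(\ell+r)+rL/\theta)$. A small $\theta=\theta(R)$ yields $\ell\le C_RrL$, and (\ref{A}) is proved.

\step{B}{Brownian paths on dyadic trees}

For $S\subset\mathcal D_n$, let $\mathrm{tree}(S)$ consist of the elements of $S$ and all their dyadic ancestors. Let the variables $\theta_I\ge0$ be independent within each generation, with $\mathbb Ee^{\theta_I}\le2$. Then, almost surely, for all large $n$,
\begin{equation}\label{tree}
\sum_{I\in S}\theta_I\le3\,\#\mathrm{tree}(S)\qquad\text{for every }S\subset\mathcal D_n.
\end{equation}
Indeed, a nonempty $S$ is determined by its tree, which has $N>n$ vertices, and there are at most $4^N$ rooted binary trees with $N$ vertices. So (\ref{tree}) fails with probability at most $\sum_{N>n}(8e^{-3})^N$, which is summable in $n$.

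Let $v\in\R^{d'}$ be a unit vector, $W^v:=\langle v,W\rangle$ and $\eta>0$. Call $I\in\mathcal D_n$, with halves $I^-$ and $I^+$, \emph{$v$-regular} if $w(I)\le r_n/\eta$ and the set
\[
G_I:=\Big\{t\in I:\ W^v(t)\ge\min\big(\max_{I^-}W^v,\max_{I^+}W^v\big)+\eta r_n\Big\}
\]
has measure at least $\eta r_n^2$. The probability of this event does not depend on $v$ or $I$. It tends to $1$ as $\eta\to0$, because the two maxima are almost surely different. Fix $\eta$ so that it exceeds $1-e^{-60}$. Then fix a finite $(\eta^2/4)$-net $\mathcal V$ of the unit sphere of $\R^{d'}$.

We apply (\ref{tree}) to $\theta_I=60\cdot\mathbf 1_{\{I\text{ is not }v\text{-regular}\}}$, and to $\theta_I=c\,w(I)/r_n$ with a small deterministic $c$. Almost surely, for all large $n$, all $v\in\mathcal V$ and all $S\subset\mathcal D_n$,
\begin{equation}\label{B}
\begin{array}{l}
\#\{I\in S:\ I\text{ is not }v\text{-regular}\}\le\frac1{20}\#\mathrm{tree}(S),\smallskip\\
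\sum_{I\in S}w(I)\le Cr_n\,\#\mathrm{tree}(S).
\end{array}
\end{equation}
Let $\Omega_1$ be the part of $\Omega_0$ on which (\ref{A}) and (\ref{B}) hold as stated. From now on $\omega\in\Omega_1$ and $\varrho_0$ are fixed. All solutions have initial segments of norm at most $\varrho_0$, so $\X$, $\zeta$ and $B$ are bounded by Proposition \ref{apriori}.

\step{C}{Counting the singular intervals}

Let $(X,K)$ be a pathwise solution and $J\subset[s,1]$ an interval. For $v\in\mathcal V$, call $I\in\mathcal D_n$ with $I\subset J$ \emph{$v$-singular} if there exist $t_0\in I$, $z\in\R^{\bar d}$ and $p\in\partial\varphi(z)$ such that
\[
|z-\X(t_0)|\le3\epsilon,\qquad|p|\ge a_n,\qquad
\Big|\frac{\sigma^*(\X(t_0))p}{|\sigma^*(\X(t_0))p|}-v\Big|\le\frac{\eta^2}4.
\]
Let $\mathcal T^v$ consist of the dyadic intervals of generation at most $n_1$ that meet the interior of $J$ and have at least one of these properties: they have generation at most $n_0$, they are not contained in $J$, or they are $v$-singular. Since $a_n$ increases with $n$, the family $\mathcal T^v$ contains the parent of each of its elements other than $[0,1]$. We prove that, for $L$ larger than a threshold independent of $J$ and of the solution,
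\begin{equation}\label{C}
\sum_{n=n_0}^{n_1}\ \sum_{I\in\mathcal T^v\cap\mathcal D_n}w(I)\le CL(|J|+|K|_J)+C\frac{\log L}L.
\end{equation}

The idea is that an interval can branch only if $K$ does a definite amount of work on it. Let $\kappa(t)$ be the norm of the density of the absolutely continuous part of $dK$. Suppose that $I\in\mathcal D_n$, with $n_0\le n<n_1$, is $v$-regular and that both its halves are $v$-singular. We claim that
\begin{equation}\label{loud}
r_n\le C|K|_I+Cr_n^{-1}\,\mathrm{Leb}\{t\in I:\ \kappa(t)\ge c\,a_n\}.
\end{equation}
Take the half on which the maximum of $W^v$ is smaller, with its triple $(t_0,z,p)$. By $\mathrm{(H_4)}$, $|\sigma^*(\X(t_0))p|\ge c_0|p|$ for some $c_0>0$. For $t\in G_I$ we thus have
\[
\big\langle p,\sigma(\X(t_0))(W(t)-W(t_0))\big\rangle\ge c_0|p|\Big(\eta r_n-\frac{\eta^2}4\cdot\frac{r_n}\eta\Big)=\tfrac34c_0\eta r_n|p|.
\]
By (\ref{flow}) and (\ref{ode}),
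\[
\big|\X(t)-z-\sigma(\X(t_0))(W(t)-W(t_0))\big|\le C(r_n^{3/2}+|K|_I)+3\epsilon.
\]
Recall that $r_n\le1/L$ and $\epsilon\le r_n/\sqrt L$. If $L$ is large and $|K|_I\le c_1r_n$ with $c_1$ small, it follows that on $G_I$
\[
\langle p,\X(t)-z\rangle\ge\tfrac12c_0\eta r_n|p|\qquad\text{and}\qquad|\X(t)-z|\le Cr_n.
\]
Fact $(i)$ gives $\kappa(t)|\X(t)-z|\ge\langle p,\X(t)-z\rangle$ a.e. Hence $\kappa\ge c\,a_n$ a.e.\ on $G_I$, a set of measure at least $\eta r_n^2$. This proves (\ref{loud}) in this case. If $|K|_I>c_1r_n$, then (\ref{loud}) is immediate.

Let $P_n$ be the number of intervals $I\in\mathcal D_n$ of the kind just considered. Summing (\ref{loud}) and then a geometric series, we find
\begin{equation}\label{sumloud}
\sum_{n=n_0}^{n_1-1}r_nP_n\le Cn_1|K|_J+C\int_J\ \sum_{n:\,r_n^{-1}\le L\kappa(t)/c}r_n^{-1}\,dt\le CL|K|_J.
\end{equation}

Put $N_n:=\#(\mathcal T^v\cap\mathcal D_n)$ and $S_n:=N_0+\dots+N_n$. Let $n_0\le n<n_1$. An element of $\mathcal T^v\cap\mathcal D_n$ with two children in $\mathcal T^v$ is either one of the at most two elements not contained in $J$, or not $v$-regular, or counted in $P_n$. So (\ref{B}) gives
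\begin{equation}\label{rec}
N_{n+1}\le N_n+2+\tfrac1{20}S_n+P_n.
\end{equation}
Let $\Sigma:=\sum_{n=n_0}^{n_1}r_nN_n$ and $\Sigma_0:=r_{n_0}S_{n_0}$. Since $N_n\le2^n|J|+2$, we have
\[
\Sigma_0\le C\Big(L|J|+\frac{\log L}L\Big),\qquad\sum_{n=n_0}^{n_1}r_nS_n\le4(\Sigma+\Sigma_0).
\]
Multiply (\ref{rec}) by $r_{n+1}=2^{-1/2}r_n$ and sum. This gives
\[
\Sigma\le\tfrac65\,2^{-1/2}\,\Sigma+C\Sigma_0+\sum r_nP_n.
\]
As $\frac65\,2^{-1/2}<1$, (\ref{sumloud}) bounds $\Sigma$, and hence $\sum r_nS_n$, by the right side of (\ref{C}). The second inequality in (\ref{B}) now yields (\ref{C}).

\step{D}{The energy inequality}

Let $(X,K)$ and $(X',K')$ be pathwise solutions with data $(s,\xi,u)$ and $(s,\xi',u')$. Put $e:=\X-\X'$ and $d\mu:=dt+d|K|+d|K'|$. Suppose that on $J=[s_1,s_2]$
\begin{equation}\label{small}
\sup_J|e|\le\epsilon,\qquad\mu(J)\le1,\qquad\int_J|B-B'|dt\le\epsilon.
\end{equation}
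We show that, for large $L$,
\begin{equation}\label{D}
|e(s_2)|^2-|e(s_1)|^2\le2\epsilon\int_J|B-B'|dt+C\epsilon^2\Big(L\mu(J)+\frac{\log L}L\Big).
\end{equation}

On $I=[t_1,t_2]\subset J$, apply (\ref{chain}) to the path $(\zeta,\zeta')$ and the function $F_t(x,x')=|\psi_t(x)-\psi_t(x')|^2$. By (\ref{ode}) and $(i)$, the first term is
\[
2\int_I\langle e,(B-B')dt-dK+dK'\rangle\le2\epsilon\int_I|B-B'|dt.
\]
Since $|\zeta-\zeta'|\le C\epsilon$, (\ref{flow}) bounds the second term by $Cw(I)\epsilon^2$. For the third term, write
\[
DF_t\,d(\zeta,\zeta')=2\big\langle\psi_t(\zeta)-\psi_t(\zeta'),\ D\psi_t(\zeta)d(\zeta-\zeta')+(D\psi_t(\zeta)-D\psi_t(\zeta'))d\zeta'\big\rangle.
\]
The $C_b^2$ bounds in (\ref{flow}) show that it is at most $Cw(I)(\epsilon|\zeta-\zeta'|_I+\epsilon^2|\zeta'|_I)$. By (\ref{ode}) and (\ref{small}), $|\zeta'|_I\le C$ and $|\zeta-\zeta'|_I\le C(|K-K'|_I+\epsilon)$. Therefore
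\begin{equation}\label{local}
|e(t_2)|^2-|e(t_1)|^2\le2\epsilon\int_I|B-B'|dt+Cw(I)\big(\epsilon^2+\epsilon|K-K'|_I\big).
\end{equation}

Let $\mathcal T:=\bigcup_{v\in\mathcal V}\mathcal T^v$, built from $(X,K)$. Starting with $[0,1]$, bisect every element of $\mathcal T$ of generation less than $n_1$. The resulting intervals that meet the interior of $J$, intersected with $J$, partition $J$. Each of them has a parent in $\mathcal T$ of generation at least $n_0$. By (\ref{C}),
\begin{equation}\label{sumw}
\sum w(I)\le C\big(L\mu(J)+(\log L)/L\big).
\end{equation}
These intervals are of two kinds.

The first kind are those of generation $n_1$. For them $w(I)\le Cr_{n_1}\sqrt{n_1}\le C\epsilon L$, so together they contribute at most $C\epsilon L\mu(J)$ to $\sum w(I)|K-K'|_{I\cap J}$.

Any other interval $I\in\mathcal D_n$ lies in $J$ and is not $v$-singular for any $v\in\mathcal V$. Thus, for $t\in I$, all subgradients of $\varphi$ on $\bar B(\X(t),3\epsilon)$ have norm less than $a_n$. A maximal monotone operator is unbounded in every neighbourhood of a boundary point of its domain \cite{ro}. Hence $\bar B(\X(t),2\epsilon)$ lies in $\Int(\Dom(\varphi))$, and $\varphi=\varphi^{a_n}$ on this ball. By $(iii)$, both $\dot K(t)$ and $\dot K'(t)$ belong to $\partial\varphi^{a_n}(\bar B(\X(t),\epsilon))$ for a.e.\ $t\in I$. In particular $\zeta$ is Lipschitz on $I$ with constant $Ca_n$. So (\ref{A}) applies, with $R$ depending only on $\omega$, $\varrho_0$ and the coefficients, and gives $|K-K'|_I\le C\epsilon$.

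Summing (\ref{local}) over the partition and using (\ref{sumw}), we obtain (\ref{D}).

\step{E}{The Osgood argument}

Put $\Gamma:=\|\xi-\xi'\|+\mathrm d(u,u')$ and $H(t):=\max(\|\xi-\xi'\|,\sup_{[s,t]}|e|)$. Then $H(s)\le C\Gamma$. Let $t_L$ be the first time at which $H=2^{-L}$. Suppose that $L\ge L_0$ and $C_1\Gamma\le2^{-L}\le H(1)$, where $L_0$ and $C_1$ are large constants. On $J_L:=[t_{L+1},t_L]$ we have $|e|\le\epsilon$, the values of $|e|$ at the two ends are $\epsilon/2$ and $\epsilon$, and
\[
\int_{J_L}|B-B'|dt\le C\epsilon|J_L|+C\Gamma.
\]
If $\mu(J_L)\le c/L$ with $c$ small, then (\ref{small}) holds and (\ref{D}) gives $\frac34\epsilon^2\le\frac12\epsilon^2$. Consequently $\mu(J_L)>c/L$. The intervals $J_L$ do not overlap, and $\mu([s,1])\le C$ by Proposition \ref{apriori}. Hence
\begin{equation}\label{osgood}
\sum\big\{1/L:\ L\ge L_0,\ C_1\Gamma\le2^{-L}\le H(1)\big\}\le C.
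\end{equation}

If $\Gamma=0$, this forces $H(1)=0$. Then $X=X'$, and $K=K'$ by (\ref{ode}). Together with Proposition \ref{exist}, this proves $(a)$.

If $\Gamma>0$ and $H(1)>0$, let $L_1$ be the least integer $L\ge L_0$ with $2^{-L}\le H(1)$. By (\ref{osgood}), $\log_2(1/(C_1\Gamma))\le CL_1$. For small $\Gamma$ this implies $L_1>L_0$, and so $H(1)<2^{1-L_1}\le C\Gamma^\gamma$ for some $\gamma\in(0,1]$. For the remaining values of $\Gamma$, use Proposition \ref{apriori}. This proves $(b)$.

Definition \ref{def} uses the same flow $\psi$ for all initial times, so the semiflow identity follows from uniqueness. The rest of $(c)$ follows from $(b)$ and Proposition \ref{exist}.

Finally, by Remark \ref{ito}, $X^{s,\xi,u}$ coincides almost surely with the It\^o solution. The latter exists by \cite{dm} at least for segments with values in $\Int(\Dom(\varphi))$, and these are dense in $\mathcal C$. Continuity in $\xi$ then gives joint measurability.\hfill\rule{0.5em}{0.5em}

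\section{The degenerate problem}

If $\varphi$ is finite and $\nabla\varphi$ is Lipschitz, the gradient can be moved into $b$, and Theorem \ref{main} applies with $E=\{0\}$. No nondegeneracy is needed in that case. We show that this is no longer true for any H\"older exponent below $1$.

Fix $\beta\in(0,1)$ and a function $\chi\in C_b^\infty(\R)$ equal to the identity on $[-1,1]$. Let $G:=\{x\in\R^2:x_2\ge\frac34|x_1|^{4/3}\}$. For $d=3$ and $d'=1$, put
\begin{equation}\label{ex}
\begin{array}{c}
\varphi=\frac1{1+\beta}\,\mathrm{dist}((x_1,x_2),G)^{1+\beta},\qquad\sigma=(0,0,\chi(x_2)),\smallskip\\
b=(z_1+\chi(z_3)\chi(x_3),\ z_2,\ 0).
\end{array}
\end{equation}
Assumptions $\mathrm{(H_1)}$--$\mathrm{(H_3)}$ hold. Moreover $\nabla\varphi(x)=|v|^{\beta-1}v$, where $v$ is the difference between $(x_1,x_2)$ and its projection on $G$. So $\nabla\varphi$ is $\beta$-H\"older.

\begin{theorem}\label{counter}
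Take the coefficients (\ref{ex}), $s=0$ and any $\delta,T>0$. Almost surely there is $\xi\in\mathcal C$ for which (\ref{eq}) has two different pathwise solutions. For every version of the It\^o solution, the map $\xi\mapsto X^{0,\xi}$ from $\mathcal C$ to $C([0,T];\R^3)$ is almost surely not continuous.
\end{theorem}

Write $X=(x,x_3)$ with $x\in\R^2$, and $\xi(t-\delta)=(h(t),k(t))\in\R^2\times\R$. On $[0,\delta]$ the equation reads
\begin{equation}\label{sys}
\dot x=-\nabla\varphi(x)+h+(\chi(k)\chi(x_3),0),\qquad dx_3=\chi(x_2)dW.
\end{equation}
Since $x$ is $C^1$, the last integral is a Stieltjes integral. An integration by parts shows that (\ref{sys}) is equivalent to Definition \ref{def}.

We shall use the potential to turn the difference of two solutions at almost no loss of length. The same device, a long sequence of projections on slowly turning directions, is used for products of projections in \cite{km}. By timing the turns according to $W$ we amplify the difference, in the spirit of \cite{ga}.

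\subsection{Turning a pair of trajectories}

When $k=0$, two $C^1$ paths $x,x'$ solve the first equation in (\ref{sys}) with a common $h$ exactly when $e:=x-x'$ satisfies
\begin{equation}\label{pair}
\dot e=-\nabla\varphi(x)+\nabla\varphi(x').
\end{equation}
In that case $h=\dot x'+\nabla\varphi(x')$.

Fix an integer $A>54$ with $(A-38)/\beta>A+18$. For small $\tau=2^{-j}$, put $\epsilon:=\tau^A$ and $\eta:=\tau^{18}$. Suppose that $\epsilon/2\le|e|\le\epsilon$, that $e_1>0$, and that the slope $\theta=e_2/e_1$ lies in $[0,\tau^{10}]$. We describe three moves that satisfy (\ref{pair}). Each begins and ends at rest, with both points in $G$.

\emph{Translation.} By convexity, the pair can be carried along a straight line, with $e$ constant, to any other position in which both points belong to $G$.

\emph{Upward turn.} Let $z_m:=(m^3,\frac34m^4)\in\partial G$, where the outer normal is $\nu_m:=(m,-1)$. Since the slope of $\partial G$ is $\frac13$-H\"older,
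\begin{equation}\label{inside}
z_m+v\in G\qquad\text{whenever}\qquad\langle\nu_m,v\rangle\le-2|v|^{4/3}.
\end{equation}
Take $m=\theta+2\eta$. During a time $\tau^{38}$, let $x(t)=z_m+\pi(t)\nu_m$, where $\pi\ge0$ is a multiple of a fixed smooth bump rescaled to this time interval. Let $\dot e=-\nabla\varphi(x)=-\pi^\beta|\nu_m|^{\beta-1}\nu_m$. The slope of $e$ reaches $\theta+\eta$ when the total multiple of $\nu_m$ subtracted from $e$ equals $\eta e_1/(1+m(\theta+\eta))\le\eta\epsilon$. Choose the height of $\pi$ so that this happens at the end of the move. By the choice of $A$,
\[
\max\pi\le C(\epsilon\tau^{-38})^{1/\beta}=o(\eta\epsilon),\qquad\epsilon^{4/3}=o(\eta\epsilon).
\]
Throughout the move, $\eta\epsilon/3\le\langle\nu_m,e\rangle\le2\eta\epsilon$. By (\ref{inside}), $x'=x-e$ stays in $G$, so (\ref{pair}) holds. The component $e_2$ increases, and $|e|^2$ decreases by at most $4\eta^2\epsilon^2$.

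\emph{Downward turn.} Exchange the roles of the two points. Take $m=\theta-2\eta$, $x'(t)=z_m+\pi(t)\nu_m$ and $\dot e=\nabla\varphi(x')$. The same computation lowers the slope to $\theta-\eta$. Now $e_2$ decreases, and $|e|^2$ again decreases by at most $4\eta^2\epsilon^2$.

During a turn, all velocities and forces are $O(\epsilon\tau^{-38})=O(\tau)$.

\subsection{Proof of Theorem \ref{counter}}

For each small $\tau=2^{-j}$ we prescribe $x$ and $x'$ on $[\tau,2\tau]$, starting from $x'=(0,\tau^2)$ and $e=(\tau^A,0)$. Divide this interval into four quarters. In the first quarter, translate the pair to the position $x'=(0,\epsilon)$.

Divide the second quarter into $\tau^{-27}/4$ cells of length $\tau^{28}$. Select the cells on which the increment of $W$ is at least $\tau^{14}$. Each cell is selected independently with probability greater than $0.15$. Almost surely, therefore, at least a tenth of the cells are selected for all small $\tau$.

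On an unselected cell the pair stays at rest. On a selected cell, we use the first $\tau^{29}$ units of time for $\tau^{-8}$ upward turns, which raise the slope from $0$ to $\tau^{10}$. We use the last $\tau^{29}$ units for as many downward turns and for the return to $x'=(0,\epsilon)$. The turns take a total time $2\tau^{30}$. The translations between them have total length $O(\tau^{30}+\tau^{-8}\epsilon)=O(\tau^{30})$, so they can be made with speed $O(\tau)$. The whole quarter contains at most $\tau^{-35}$ turns. Hence $|e|^2$ loses at most $4\tau\epsilon^2$, and the condition $|e|\ge\epsilon/2$ is preserved.

In the third quarter, translate the pair to $x'=(0,4\tau^2)$. In the fourth, keep $x'$ fixed and stretch $e$ smoothly and horizontally to $((2\tau)^A,0)$, with speed $O(\epsilon/\tau)$, beginning and ending at rest. During this quarter both points are in the interior of $G$.

With $x(0)=x'(0)=0$, we obtain two $C^1$ paths on $[0,t_0]$, for a small random dyadic time $t_0\le\min(\delta/2,T)$. Put
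\[
x_3(t):=\int_0^tx_2\,dW,\qquad x_3'(t):=\int_0^tx_2'\,dW,\qquad e_3:=x_3-x_3'.
\]
Outside the selected cells, $e_2=0$. On a selected cell, $e_2$ rises monotonically to a value $\bar e\ge\tau^{10}\epsilon/3$, stays there, and falls monotonically to $0$. By L\'evy's modulus of continuity,
\[
\int_{\text{cell}}e_2\,dW=-\int_{\text{cell}}W\,de_2\ge\bar e\Big(\tau^{14}-C\sqrt{\tau^{29}\log(1/\tau)}\Big)\ge\tfrac16\tau^{24}\epsilon.
\]
All these contributions are positive. Thus, on the fourth quarter of $[\tau,2\tau]$, $e_3$ is a constant not smaller than $c\,\tau^{-3}\epsilon$.

Define $k:=\dot e_1/e_3$ on the fourth quarters and $k:=0$ elsewhere, and set
\[
h:=\dot x'+\nabla\varphi(x')-(kx_3',0).
\]
On $[\tau,2\tau]$ we have $k=O(\tau^2)$ and $h=O(\tau)$. So $h$ and $k$ are continuous on $[0,t_0]$, and they vanish at $0$ and at the times $2^{-j}$. If $t_0$ is small, $\chi$ acts as the identity on all the quantities involved. Then $X=(x,x_3)$ and $X'=(x',x_3')$ both solve (\ref{sys}) from the origin, while $X(t_0)\ne X'(t_0)$. Let $\xi(t-\delta):=(h(t),k(t))$ for $t\le t_0$, and $\xi:=0$ on $[t_0-\delta,0]$. Both solutions extend to $[0,T]$ by Proposition \ref{exist}. This proves the first assertion.

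For $\tau=2^{-j}<t_0$, define $\xi_j$ as follows. It equals $0$ on $[-\delta,\tau-\delta]$, it equals $\xi$ on $[\tau-\delta,t_0-\delta]$, and it is affine on $[t_0-\delta,0]$, with
\[
\xi_j(0):=\big(x(\tau),\ x_3(\tau)-x_2(\tau)W(\tau)\big).
\]
Define $\xi_j'$ in the same way from $X'$. Both sequences converge to $\xi$ in $\mathcal C$.

The system (\ref{sys}) with data $\xi_j$ has a solution for which $x$ is constant on $[0,\tau]$ and which equals $X$ on $[\tau,t_0]$. It has no other solution on $[0,t_0]$. Indeed, this interval is a finite union of intervals of two types. On those where $k=0$, the monotonicity of $\nabla\varphi$ determines $x$, and hence $x_3$. On the fourth quarters our solution is in the interior of $G$, where $\nabla\varphi=0$ and (\ref{sys}) determines $x_2$, $x_3$ and $x_1$ in turn. The same holds for $\xi_j'$ and $X'$.

Now take any version of the It\^o solution. Outside a null set it solves (\ref{sys}) for all segments in a countable dense subset of $\mathcal C$. Suppose that it is continuous on $\mathcal C$ for such an $\omega$. Under uniform convergence of data and solutions, $\dot x$ converges uniformly, so the Stieltjes integral in (\ref{sys}) passes to the limit. The version therefore solves (\ref{sys}) for every segment. It follows that $X^{0,\xi_j}(t_0)=X(t_0)$ and $X^{0,\xi_j'}(t_0)=X'(t_0)$ for all large $j$. This contradicts continuity at $\xi$.\hfill\rule{0.5em}{0.5em}

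\begin{thebibliography}{99}
\bibitem{ai} S. Aida, Rough differential equations containing path-dependent bounded variation terms, arXiv:1608.03083.
\bibitem{bb} R. F. Bass, K. Burdzy, The supremum of Brownian local times on H\"older curves, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37 (2001), 627--642.
\bibitem{ce} E. C\'epa, Probl\`eme de Skorohod multivoque, \emph{Ann. Probab.} 26 (1998), 500--532.
\bibitem{cggk} J. T. Cox, A. Gandolfi, P. S. Griffin, H. Kesten, Greedy lattice animals I: upper bounds, \emph{Ann. Appl. Probab.} 3 (1993), 1151--1169.
\bibitem{da} A. M. Davie, Uniqueness of solutions of stochastic differential equations, \emph{Int. Math. Res. Not.} (2007), rnm124.
\bibitem{dght} A. Deya, M. Gubinelli, M. Hofmanov\'a, S. Tindel, One-dimensional reflected rough differential equations, \emph{Stochastic Process. Appl.} 129 (2019), 3261--3281.
\bibitem{dm} B. Diomande, L. Maticiuc, Multivalued stochastic delay differential equations and related stochastic control problems, arXiv:1305.7003.
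\bibitem{fv} P. K. Friz, N. B. Victoir, \emph{Multidimensional Stochastic Processes as Rough Paths}, Cambridge University Press, 2010.
\bibitem{ga} P. Gassiat, Non-uniqueness for reflected rough differential equations, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57 (2021); arXiv:2001.11914.
\bibitem{grs} M. Ghani Varzaneh, S. Riedel, M. Scheutzow, A dynamical theory for singular stochastic delay differential equations I, arXiv:1903.01172.
\bibitem{km} E. Kopeck\'a, V. M\"uller, A product of three projections, \emph{Studia Math.} 223 (2014), 175--186.
\bibitem{ku} H. Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.
\bibitem{mo} S.-E. A. Mohammed, Nonlinear flows of stochastic linear delay equations, \emph{Stochastics} 17 (1986), 207--213.
\bibitem{ms} S.-E. A. Mohammed, M. Scheutzow, The stable manifold theorem for non-linear stochastic systems with memory I: existence of the semiflow, \emph{J. Funct. Anal.} 205 (2003), 271--305.
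\bibitem{pr} E. Pardoux, A. R\u{a}\c{s}canu, \emph{Stochastic Differential Equations, Backward SDEs, Partial Differential Equations}, Springer, 2014.
\bibitem{ro} R. T. Rockafellar, Local boundedness of nonlinear, monotone operators, \emph{Michigan Math. J.} 16 (1969), 397--407.
\end{thebibliography}

\end{document}
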